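# A Sharp Context-Length Threshold for Benign Overfitting in Single-Head Attention

Claude

*Autonomous unpublished manuscript*

**Abstract.** Magen et al. proved that max-margin single-head attention overfits label noise benignly when the signal-to-noise ratio (SNR) is large and the number $T$ of tokens is constant. We ask how long the context may be. For $n$ samples in dimension $d\gg n\log n$, label-flipping rate $\eta$ and a strong signal, we prove a sharp threshold at $\log T=d/(2\eta n)$. Below it, the clean test error tends to $0$. At any larger constant multiple of it, the error tends to $1/2$, however large the SNR is. We also compute the limiting margin and locate a second transition, after which the classifier becomes essentially constant. Benign interpolators exist throughout. Between the two transitions they even come within any fixed fraction of the maximum margin.

## 1 Introduction

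An attention head can fit noisy labels and still generalize. It reads an informative token on the correctly labeled examples, and it memorizes an irrelevant token on each mislabeled one. Magen, Shang, Xu, Frei, Hu and Vardi [Mag+24] established this form of *benign overfitting* for max-margin and min-norm interpolators. They identified the SNR as the quantity that governs it.

Their results hold for a constant number of tokens. It is not obvious what a long context should do. More noise tokens offer better candidates for memorization. They also compete with the signal token, but a strong signal can win that competition at almost no cost in norm. One might therefore expect a large enough SNR to give benign overfitting at any length.

We show that it does not. The attention score of the signal token is constrained from both sides. To generalize, it should exceed the scores of fresh noise tokens, which reach $\sqrt{2\log T}$. To interpolate, it should stay below the scores of the $\eta n$ memorized tokens. For the tokens that give the best margin, these scores reach about $\sqrt{d/(\eta n)}$. Neither quantity involves the SNR, and benign overfitting ends where the two meet.

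Our results are stated in terms of the *load* $t=\lim 2\eta n\log T/d$.

- In Theorem 2 (Section 3), we prove benign overfitting for every $t<1$ and every $\eta\in(0,1/2)$. This permits contexts that are exponentially long in $d/n$.
- In Theorem 3 (Section 4), we prove that the test error tends to $1/2$ for every finite $t>1$. Up to an explicit load $t_\star(\eta)$, the head classifies both signal tokens correctly, but they do not affect test predictions. Beyond $t_\star(\eta)$, the head gives both signal tokens the same label.
- In Theorem 4 (Section 4), we compute the limiting margin and construct benign interpolators at every load. The failure is thus caused by the learning rule.

Section 2 describes the setting, Sections 3 and 4 state the results, and Section 5 explains the arguments. Complete proofs are in the appendix.

### Related Work

**Benign overfitting in attention.** The closest work is [Mag+24], whose distribution, model and learning rules we use. Its positive max-margin theorems assume bounded $T$, sufficiently small $\eta$, and $d\gtrsim n^2\log n$. Its negative theorem concerns weak signals and $T=2$. Jiang et al. [Jia+24] and Sakamoto and Sato [SS25] analyze gradient descent in related models, also with bounded $T$.

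**Token selection.** Ataee Tarzanagh et al. [ALZO23] introduced the view of attention as a max-margin token selector. Our Lemma 12 adapts the comparison of exponentially small attention weights used there and in [Mag+24]. A new issue here is that the attention may be unable to select the tokens that are best for the head. The relaxation that ignores this issue is a variant of the multiple-instance SVM [ATH02].

**Long contexts.** Barnfield, Cui and Lu [BCL25] show that a signal of order $\sqrt{\log T}$ lets attention represent an accurate sparse-token classifier. The competition between a signal and extreme distractors is also studied in [LG26, Gha+26]. Our threshold comes from fitting label noise, and it persists for arbitrarily strong signals.

**Extreme submatrices.** Our first-moment bounds are of the kind used for restricted isometry constants [BCT11]. Our second-moment argument follows the approach of the random energy model [Der81] and of large average submatrices [BDN17]. See [CJL21, DJPY26] for related results on principal minors of Wishart matrices. We need to control two directions at once, and beyond leading order.

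## 2 Preliminaries

**Notations.** We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ for the Euclidean or operator norm. Limits are taken as $n\to\infty$, and "w.h.p." means with probability tending to one over the training set. Positive constants $c,C$ may depend on the fixed parameters and may change between lines. Terms $o(\cdot)$ are bounded by deterministic sequences, uniformly over the objects being quantified.

### 2.1 Data Generation Setting

Fix orthogonal vectors $\mu_1,\mu_2\in\mathbb R^d$ of norm $\rho$. A clean example has a uniform label $\tilde y\in\{\pm1\}$ and $T$ tokens, which are the rows of $X$. The *signal token* is $\mu_1$ if $\tilde y=1$ and $\mu_2$ otherwise. The $T-1$ *noise tokens* are independent standard Gaussian vectors in the orthogonal complement of $\mu_1,\mu_2$. The SNR is $\rho/\sqrt d$.

The training set $(X_i,y_i)_{i\in[n]}$ consists of independent clean examples, with each label flipped independently with probability $\eta$. Among the examples with signal $\mu_k$, let $\mathcal C_k$ index the unflipped ones and $\mathcal N_k$ the flipped ones. Put $\mathcal N=\mathcal N_1\cup\mathcal N_2$.

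### 2.2 Single-Head Attention Model

With $\mathbb S$ the softmax function, the model is
$$f(X;v,p)=v^\top X^\top\mathbb S(Xp).$$
Let $\mathrm{err}(v,p)=\mathbb P(\tilde yf(X;v,p)\le0)$ be its error on a fresh clean example. The two learning rules of [Mag+24] are
$$\max_{\|v\|\le1,\ \|p\|\le R}\ \min_i y_if(X_i;v,p), \tag{1}$$
$$\min\ \|v\|^2+\|p\|^2\quad\text{subject to}\quad\min_i y_if(X_i;v,p)\ge\gamma. \tag{2}$$
A different bound on $\|v\|$ in (1) only rescales $v$.

We say that a statement holds for **the max-margin solutions** if it holds for all solutions of (1) with $R\ge R_0$ and all solutions of (2) with $\gamma\ge\gamma_0$. Here $R_0$ and $\gamma_0$ may depend on the training set. The normalized margin and its supremum are
$$\Gamma(v,p)=\min_i y_if(X_i;v,p)/\|v\|,\qquad \Gamma_*=\sup_{v\ne0,\,p}\Gamma(v,p).$$

## 3 Benign Overfitting below the Threshold

Let $I(x)=x-1-\log x$, and let $\Psi(z)$ be the solution $x\ge1$ of $I(x)=z$. The function $\Psi$ is increasing and concave. It satisfies $\Psi(0)=1$, $\Psi(z)>z$, and $\Psi(z)/z\to1$ as $z\to\infty$. For a load $t$, put
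$$\tau=t/\eta,\qquad \phi(\theta)=\frac{\theta}{\Psi(\theta\tau)}.$$
Then $\phi$ is strictly increasing and $\tau\phi(\theta)<1$. In units of $n/d$, the value $\phi(\theta)$ will be the squared norm needed to memorize $\theta n$ examples when tokens can be chosen freely.

**Assumption 1.**

1. The flipping rate $\eta\in(0,1/2)$ is fixed.
2. The dimension satisfies $d/(n\log n)\to\infty$.
3. The context length satisfies $T\to\infty$ and $2\eta n\log T/d\to t\in[0,\infty)$.
4. The signal satisfies $n\rho^2/d\to s\in(0,\infty]$, with $2/s<\phi(\theta_0)-\phi(\theta_1)$. Here $\theta_0=\min\{1-\eta,(1+\eta)/2\}$, while $\theta_1=\eta$ if $t<1$ and $\theta_1=1/2$ otherwise.

Since $\theta_0>1/2$, Item 4 asks that the SNR exceed $C(\eta,t)/\sqrt n$. This is the order required in [Mag+24]. There is no upper bound on $\rho$.

**Theorem 2.** *Under Assumption 1 with $t<1$, w.h.p. the max-margin solutions have the following properties.*

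- *They interpolate: $y_if(X_i;v,p)>0$ for all $i\in[n]$.*
- *They generalize: $\mathrm{err}(v,p)\le\exp(-c\,d/n)$.*

## 4 Harmful Overfitting above the Threshold

Define
$$x(t)=\begin{cases}\Psi(t),&t\le1,\\ \Psi(1+\log t),&t\ge1.\end{cases}$$
The equation $x(t)=2\eta\,\Psi(t/(2\eta))$ has a unique root $t_\star>1$ (Lemma 16). For example, $t_\star\approx4.2$ when $\eta=0.1$.

**Theorem 3.** *Under Assumption 1 with $t>1$, w.h.p. the max-margin solutions interpolate and satisfy*
$$\mathrm{err}(v,p)=\tfrac12+o(1).$$
*Moreover:*

- *If $t<t_\star$, then every pair with $\Gamma(v,p)\ge(1-c\frac nd\log\frac dn)\Gamma_*$ has $v^\top\mu_1>0>v^\top\mu_2$ and error $\frac12+o(1)$.*
- *If $t>t_\star$, then for the max-margin solutions $v^\top\mu_1$ and $v^\top\mu_2$ have the same sign. The prediction on a fresh example equals this sign with probability at least $1-\exp(-c\,d/n)$.*

In the last regime the signal token only supplies a default output, much like an attention sink [Xia+24]. Every training example with the opposite label is memorized.

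**Theorem 4.** *Under Assumption 1, for every fixed $\varepsilon>0$, the following hold w.h.p.*

- *The maximum margin satisfies*
$$\frac{d}{n\Gamma_*^2}=\frac2s+\min\Big\{\frac{\eta}{x(t)},\ \phi(\tfrac12)\Big\}+o(1).$$
- *Some interpolator satisfies*
$$\frac{d}{n\Gamma(v,p)^2}\le\frac2s+\frac{\eta}{x(t)}+\varepsilon\qquad\text{and}\qquad\mathrm{err}(v,p)\le\exp(-c_\varepsilon d/n).$$

**Remark 5.** For $t<t_\star$ the minimum equals $\eta/x(t)$. So for $1<t<t_\star$, an interpolator with $99\%$ of the maximum margin can have vanishing error, while the max-margin solutions perform at chance level.

## 5 Proof ideas

### 5.1 Proof ideas for Section 3

Suppose first that the head may choose any noise token from each of the $m\approx\eta n$ flipped examples. There are about $e^{td/2}$ choices. An eigenvalue $\lambda$ in the normalized Gram matrix of the chosen tokens costs about $e^{-dI(\lambda)/2}$ in probability. Thus $t$ is a budget for atypical eigenvalues.

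The best choice spends the whole budget on the direction of the label vector, so all other eigenvalues are close to $1$. A unit attention vector can then give every chosen token a score of about $\sqrt{d/m}$. When $t<1$, this exceeds $\sqrt{2\log T}$, and the signal score fits in between.

### 5.2 Proof ideas for Section 4

When $t>1$, the attention needs an eigenvalue of at least $t$ in the all-ones direction. This leaves the head a budget of $t-I(t)=1+\log t$, which explains $x(t)$. The alternative is to memorize all examples of one label. Then one direction serves both the head and the attention, and this wins for $t>t_\star$.

For $1<t<t_\star$, the test error is decided by lower-order terms. Lowering the signal score frees budget and improves the margin. It also lets noise tokens of clean examples overtake the signal. With $d$ degrees of freedom, the attention can suppress about $d/n$ such tokens per training example, but it cannot do this for a test example. We show that a solution that predicts better than chance leaves part of this gain unused. The argument covers soft attention as well as hard selection.

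## 6 Conclusion

In long contexts, benign overfitting of max-margin attention requires $d>(2-o(1))\eta n\log T$ in addition to a strong signal, and the constant $2$ is sharp within the regime $\log T=O(d/n)$ studied here. We have not determined the test error at $t=1$, at $t=\infty$, or for weak signals. Our results concern the global optima of (1) and (2). Whether gradient descent has a similar threshold is open.

## A Appendix

### A.1 Notation and Additional Lemmas

Identify the noise space with $\mathbb R^D$, where $D=d-2$, and put
$$K=T-1,\qquad L=2\log K,\qquad \alpha=\frac Dn,\qquad \delta=\frac{\log\alpha}{\alpha},\qquad h=\frac{\log\alpha}{\sqrt L}.$$
Assumption 1 gives $L/\alpha\to\tau$, $\log D=o(\alpha)$ and $\log D=o(D\delta)$.

We condition on the labels and signals. We assume that the sizes of the four *groups* $\mathcal C_1,\mathcal C_2,\mathcal N_1,\mathcal N_2$ are within $n^{3/4}$ of their means, which holds w.h.p. The remaining randomness is in the noise tokens $\xi_{ij}$, for $i\in[n]$ and $j\in[K]$.

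For a list $H$ of distinct noise tokens, let $\Xi_H$ have these rows, and put $G_H=\Xi_H\Xi_H^\top/D$. A *selection on* $M\subseteq[n]$ is a list with one noise token from each example in $M$. For a positive definite $r\times r$ matrix $Q$, define
$$J(Q)=\operatorname{tr}Q-\log\det Q-r=\sum_j I(\lambda_j(Q)).$$

Given a unit vector $u$, we call $u^\top\xi$ the *score* of $\xi$. Let $\Lambda(a)=K\,\mathbb P(N(0,1)>a)$ be the expected number of scores above $a$ in a fresh example. Put $a_0=\Lambda^{-1}(1)$ and $a_+=\sqrt{L+4\log n}=\sqrt L+o(\sqrt\alpha)$. Then
$$\Lambda(a_+)\le n^{-2},\qquad \Lambda(\sqrt L+z)\le e^{-z^2/2}\quad(z\ge0). \tag{3}$$
Mills' ratio gives $a_0=(1-o(1))\sqrt L$ and
$$\Lambda^{-1}(e^z)=a_0-\frac{(1+o(1))z}{\sqrt L}\quad(0\le z=o(L)),\qquad \Lambda\Big(a+\frac2{\sqrt L}\Big)\ge c\Lambda(a)\quad(0\le a\le\sqrt L). \tag{4}$$

The next four lemmas are proved in Section A.4.

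**Lemma 6 (Eigenvalue budget).** *Let $r\in\{1,2\}$.*

*(a) If $DQ$ is a standard $r\times r$ Wishart matrix with $D$ degrees of freedom, then $\mathbb P(J(Q)\ge z)\le CD^{3/2}e^{-(D/2-2)z}$.*

*(b) Fix $C_1$. W.h.p., every $H$ with $|H|\le C_1n$ and every $U$ with $r$ orthonormal columns satisfy $J(U^\top G_HU)\le\tau|H|/n+o(1)$. In particular, $\|G_H\|\le\Psi(\tau|H|/n)+o(1)$.*

*(c) Let $\tau>0$ and fix $\varepsilon>0$. W.h.p., for every unit $u$, at most $Cn$ tokens have $|u^\top\xi|\ge(1+\varepsilon)\sqrt L$. The sum of $|u^\top\xi|$ over these tokens is at most $Cn\sqrt L$.*

**Lemma 7 (Scores cannot all be suppressed).** *The following hold w.h.p. for all unit vectors $u$.*

*(a) Let $\tau>0$, and let $C_0$ be a large constant. If $S\subseteq[n]$ and $a\in[0,\sqrt L]$ satisfy $|S|\Lambda(a)\ge C_0D\log L$, then the examples in $S$ contain at least $c|S|\Lambda(a)$ noise tokens with score above $a$.*

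*(b) For any $\tau\ge0$, each group contains a noise token with score at least $\sqrt L-o(\sqrt\alpha)$.*

**Lemma 8 (The budget is attainable).** *Let $\tau>0$. Let $M\subseteq[n]$ be deterministic with $m=|M|\ge cn$, and split it into $r\in\{1,2\}$ parts of size $(1+o(1))m/r$. Let the columns of $U\in\mathbb R^{m\times r}$ be the normalized indicators of the parts. Let $Q$ be deterministic, with*
$$Q\to Q_\infty\succ\mathrm{Id},\qquad J(Q)\le mL/D-c\delta.$$
*If $r=2$, assume that $Q_\infty$ has equal diagonal entries and a nonzero off-diagonal entry. Then w.h.p. some selection $\sigma$ on $M$ satisfies*
$$\|(U^\top G_\sigma^{-1}U)^{-1}-Q\|\le C/\alpha.$$
*Given events $\mathcal E_\sigma$ with $\mathbb P(\mathcal E_\sigma\mid\Xi_\sigma)\ge1-o(1)$ uniformly, we may also require that $\mathcal E_\sigma$ occur.*

**Lemma 9 (Suppressing high scores).** *Let $\tau>0$. Fix a subspace $E\subset\mathbb R^D$ of dimension at most $n$ and a unit vector $u\in E$. Draw at most $nK$ independent standard Gaussian vectors $\xi$. With probability $1-o(1)$, some $z\perp E$ satisfies $(u+z)^\top\xi<a_0-0.95h$ for all of them.*

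### A.2 Proofs for Section 3

Call $(v,p)$ *feasible* if $y_if(X_i;v,p)\ge1$ for all $i$. Let $V(R)$ be the least value of $\|v\|^2$ over feasible pairs with $\|p\|\le R$. Put $V_*=\inf_RV(R)$. Feasible pairs are constructed below, so $V_*=\Gamma_*^{-2}$.

We rescale the head of each solution of (1) or (2) to have margin $1$. Then
$$\|v\|^2=V(\|p\|),\qquad \|v\|^2\to V_*\quad\text{as } R\to\infty\text{ or }\gamma\to\infty. \tag{5}$$
For rule (2), the limit follows from $\gamma^2\|v\|^2\le\gamma^2V(R)+R^2$, which holds for every $R$.

Put $b_k=v^\top\mu_k$ and $p_k=p^\top\mu_k$. Let $w$ and $\beta u$ be the components of $v$ and $p$ in the noise space, with $\beta\ge0$ and $\|u\|=1$. Then $\|v\|^2=(b_1^2+b_2^2)/\rho^2+\|w\|^2$. For an example $i$ with signal $\mu_k$, feasibility reads
$$e^{p_k}(y_ib_k-1)+\sum_je^{\beta u^\top\xi_{ij}}(y_iw^\top\xi_{ij}-1)\ge0. \tag{6}$$

The *memorized set* $M$ of a feasible pair consists of the examples with $y_ib_k<1$. By (6),
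$$\|w\|^2\ge W_M:=\min\{\|w'\|^2:\ \max_jy_iw'^\top\xi_{ij}\ge1\text{ for all }i\in M\}.$$

**Lemma 10.** *If $M$ is deterministic and $|M|/n\to\theta>0$, then w.h.p. $\alpha W_M=\phi(\theta)+o(1)$.*

*Proof.* If $w'$ satisfies the constraints through the selection $\sigma$, then
$$|M|\le\|\Xi_\sigma w'\|^2\le D\|G_\sigma\|\,\|w'\|^2. \tag{7}$$
Lemma 6(b) gives the lower bound.

For the upper bound, we may assume by symmetry that all labels are $1$. Every selection gives $W_M\le\mathbf 1^\top G_\sigma^{-1}\mathbf 1/D$. If $\tau=0$, then $G_\sigma=\mathrm{Id}+o(1)$ by Lemma 6(b). If $\tau>0$, apply Lemma 8 with $r=1$ and a constant $Q\in(1,\Psi(\theta\tau))$. This yields $\alpha W_M\le\theta/Q+o(1)$. Let $Q\uparrow\Psi(\theta\tau)$. ∎

A memorized set is a union of groups, and it contains $\mathcal C_k$ or $\mathcal N_k$ for each $k$. Write $M_\pm=\{i:y_i=\pm1\}$. A memorized set other than $\mathcal N,M_+,M_-$ has size at least $(\theta_0-o(1))n$. For these three sets, we have $|b_1|,|b_2|\ge1$. Hence, w.h.p., every feasible pair satisfies
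$$\alpha\|v\|^2\ge-o(1)+\begin{cases}2/s+\phi(\eta),&M=\mathcal N,\\ 2/s+\phi(1/2),&M=M_\pm,\\ \phi(\theta_0),&\text{otherwise.}\end{cases} \tag{8}$$
For $M\in\{\mathcal N,M_+,M_-\}$, put $V_M=2/\rho^2+W_M$. Let $y^{(k)}$ be the common label of the examples outside $M$ with signal $\mu_k$.

Call a selection on $M$ *separated* if some unit vector $u^\circ$ gives its tokens scores at least $\sqrt L+c\sqrt\alpha$, and gives all other training noise tokens scores at most $a_+$. In that case put
$$p^\circ=u^\circ+\big(\sqrt L+\tfrac c2\sqrt\alpha\big)(\mu_1+\mu_2)/\rho^2. \tag{9}$$
This vector has norm at most $C$. Its largest logit is on the selected token for $i\in M$, and on the signal token for $i\notin M$. After normalizing $p^\circ$ to unit length, the gap to all other logits is at least some $\Delta=c'\sqrt\alpha$.

**Lemma 11.** *Let $M=M_\pm$, or let $M=\mathcal N$ and $t<1$. W.h.p., $W_M$ has a unique minimizer $w^*$. The selection $\sigma^*$ that maximizes $y_iw^{*\top}\xi_{ij}$ in each example of $M$ is separated, and $|w^{*\top}\xi|<1$ for every training noise token outside $\sigma^*$.*

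*Proof.* A minimizer solves the linear SVM on its own selection. It is therefore the least-norm solution of the equations $y_iw^\top\xi_{ij}=1$ on some nonempty set $H$ of at most $n$ tokens. Its squared norm is $y_H^\top G_H^{-1}y_H/D$. For $H\ne H'$ these are different rational functions of the data: if $\xi\in H\setminus H'$, only the first diverges as $\xi\to0$. Their values are thus almost surely distinct, which proves uniqueness. Break ties in $\sigma^*$ by index.

If $M=M_\pm$, take $u^\circ=\pm w^*/\|w^*\|$. The selected scores are at least $(1-o(1))\sqrt{\alpha/\phi(1/2)}$, and $1/\phi(1/2)>\tau$.

If $M=\mathcal N$, then (7) and Lemma 10 give $\|G_{\sigma^*}\|\ge\Psi(t)-o(1)$. Apply Lemma 6(b) to the top and bottom eigenvectors. This gives $I(\lambda_{\min})=o(1)$, so $\lambda_{\min}\to1$. Take $u^\circ\propto\Xi_{\sigma^*}^\top G_{\sigma^*}^{-1}\mathbf 1$. Every selected score equals
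$$\sqrt{D/(\mathbf 1^\top G_{\sigma^*}^{-1}\mathbf 1)}\ge(1-o(1))\sqrt{\alpha/\eta},$$
and $1/\eta>\tau$ because $t<1$.

Finally, recompute $w^*$, $\sigma^*$ and $u^\circ$ with one token $\xi_{ij}$ deleted. The results are independent of $\xi_{ij}$. They agree with the original ones whenever $\xi_{ij}\notin\sigma^*$. By (3) and a union bound, w.h.p. all tokens outside $\sigma^*$ satisfy $u^{\circ\top}\xi\le a_+$ and $|w^{*\top}\xi|\le\|w^*\|a_+$. Since $\|w^*\|^2a_+^2\to\tau\phi(\theta)<1$, where $\theta=\lim|M|/n$, the lemma follows. ∎

**Lemma 12.** *In the setting of Lemma 11, w.h.p. $V_*\le V_M$. Moreover, the max-margin solutions with memorized set $M$ predict $y^{(k)}$ on a fresh example with signal $\mu_k$, with probability at least $1-e^{-c\alpha}$.*

*Proof.* Fix a training set satisfying Lemmas 7(b) and 11. In this proof, $O(\cdot)$ and $\Omega(\cdot)$ may depend on it. The head $(y^{(1)}\mu_1+y^{(2)}\mu_2)/\rho^2+w^*$ with attention vector $Rp^\circ/\|p^\circ\|$ has margin at least $1-O(e^{-R\Delta})$. So, for large $R$,
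$$V(R)\le V_M+O(e^{-R\Delta}). \tag{10}$$

Consider any sequence of rescaled solutions with memorized set $M$, along which $R\to\infty$ or $\gamma\to\infty$. We have $V_M\le\|v\|^2\to V_*\le V_M$. Thus $|b_k|\to1$, and $w\to w^*$ by compactness and uniqueness. For $i\notin M$ with signal $\mu_k$, Lemma 11 and (6) now give
$$e^{p_k}(|b_k|-1)\ge\Omega(1)\max_je^{\beta u^\top\xi_{ij}}.$$
This forces $\|p\|\to\infty$. Then (5) and (10) give $|b_k|-1=O(e^{-\|p\|\Delta})$. Using Lemma 7(b) and $\beta\le\|p\|$,
$$p_k\ge\beta(\sqrt L-\Delta/4)+\|p\|\Delta-O(1)\ge\beta(\sqrt L+\Delta/4)+\|p\|\Delta/2-O(1).$$
By (3), all scores of a fresh example are at most $\sqrt L+\Delta/4$ with probability at least $1-e^{-\Delta^2/32}$. On this event, the total attention on noise tokens tends to zero along the sequence. Since $w$ stays bounded and $b_k\to y^{(k)}$, the probability of not predicting $y^{(k)}$ is eventually at most $2e^{-\Delta^2/32}$. ∎

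**Proof of Theorem 2.** Lemmas 10 and 12 give $\alpha V_*\le2/s+\phi(\eta)+o(1)$. In particular, the max-margin solutions interpolate. By (5), (8) and Item 4 of Assumption 1, their memorized set is $\mathcal N$. So $y^{(1)}=1$ and $y^{(2)}=-1$, and Lemma 12 bounds the error. ∎

This also proves Theorem 4 for $t<1$, since then $\phi(\eta)=\eta/x(t)$.

### A.3 Proofs for Section 4

Let $t\ge1$. Write $x=x(t)$, $m=|\mathcal N|$, and
$$\kappa=\min\{\eta/x,\ \phi(1/2)\}.$$
Note that $I(t)+I(x)=t$ and $\tau\kappa<1$.

Let the columns of $U\in\mathbb R^{m\times2}$ be the normalized indicators of $\mathcal N_1$ and $\mathcal N_2$. Define unit vectors $e_1,e_y\in\mathbb R^2$ by $\mathbf 1=\sqrt m\,Ue_1$ and $(y_i)_{i\in\mathcal N}=\sqrt m\,Ue_y$. They converge to the orthonormal vectors $\bar e_1=(1,1)/\sqrt2$ and $\bar e_y=(-1,1)/\sqrt2$. Put
$$\mathsf Q(z,z')=z\,\bar e_1\bar e_1^\top+z'\,\bar e_y\bar e_y^\top,\qquad P(Q)=\frac1{e_1^\top Q^{-1}e_1},\qquad F(Q)=\frac1{e_y^\top Q^{-1}e_y}.$$
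The matrix $\mathsf Q(z,z')$ has equal diagonal entries, and its off-diagonal entry is $(z-z')/2$.

For a selection $\sigma$ on $\mathcal N$, let $Q'_\sigma=(U^\top G_\sigma^{-1}U)^{-1}$. Let $u_\sigma$ be the unit vector along $\Xi_\sigma^\top G_\sigma^{-1}\mathbf 1$, and let $w_\sigma=\Xi_\sigma^\top G_\sigma^{-1}y/D$. For the selected token $\xi$ of any example $i$,
$$u_\sigma^\top\xi=\sqrt{DP(Q'_\sigma)/m},\qquad y_iw_\sigma^\top\xi=1,\qquad \|w_\sigma\|^2=\frac m{DF(Q'_\sigma)}. \tag{11}$$
Put $v_\sigma=(\mu_1-\mu_2)/\rho^2+w_\sigma$.

**Lemma 13.** *The second item of Theorem 4 holds for $t\ge1$. Consequently, w.h.p. $\alpha V_*\le2/s+\kappa+o(1)$.*

*Proof.* Choose $x'\in(1,x)$ close to $x$. Then choose $z>t$ with $z\ne x'$ and $I(z)+I(x')<t$. Apply Lemma 8 to $\mathsf Q(z,x')$. Take $\mathcal E_\sigma$ to be the event that $u_\sigma^\top\xi\le a_+$ for all tokens outside $\sigma$, which is allowed by (3).

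By (11), the selected scores are $(1+o(1))\sqrt{z\alpha/\eta}$. Since $z/\eta>\tau$, the selection is separated. As $R\to\infty$, the margin of $(v_\sigma,Rp^\circ)$ tends to $1$. By (3) and (9), its test error is eventually at most $e^{-c\alpha}$. Also $\alpha\|v_\sigma\|^2=2/s+\eta/x'+o(1)$. This proves the first claim. The second follows by combining it with Lemma 12 for $M_+$. ∎

**Lemma 14.** *Let $t>1$, and fix a sequence $\varepsilon_n\to0$. W.h.p., for every feasible pair with memorized set $\mathcal N$ and $\alpha\|w\|^2\le\kappa+\varepsilon_n$, there is a selection $\sigma$ on $\mathcal N$ such that $Q=U^\top G_\sigma U$ satisfies*
$$Q=\mathsf Q(t,x)+o(1),\qquad J(Q)\le mL/D+o(\delta), \tag{12}$$
*and $\|w\|^2\ge m/(DF(Q))$. In addition, either $\mathrm{err}(v,p)=\frac12+o(1)$ or*
$$DP(Q)/m\ge(a_0-0.85h)^2. \tag{13}$$

*Proof.* **Step 1: extracting a selection.** Since $\tau\kappa<1$, there is a constant $\varepsilon>0$ with $(1+\varepsilon)\sqrt L\,\|w\|\le1-\varepsilon$. Let $H$ be the set of tokens with $|w^\top\xi|>1-\varepsilon$. For $i\in\mathcal N$, let $E_i=\sum_j(y_iw^\top\xi_{ij}-1)_+$. Lemma 6(c) gives $|H|\le Cn$ and $\sum_iE_i\le Cn$.

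For $i\in\mathcal N_k$ we have $y_ib_k=-|b_k|$, so (6) forces $E_i>0$. Among the tokens of example $i$ with $y_iw^\top\xi_{ij}>1$, select one of highest score, and call this score $z_i$. With $B_k=|b_k|e^{p_k}$, inequality (6) gives
$$E_ie^{\beta z_i}\ge B_k+\varepsilon\sum_{j:\,\xi_{ij}\notin H}e^{\beta u^\top\xi_{ij}}. \tag{14}$$
By Jensen's inequality, the average of $\log E_i$ over $\mathcal N_k$ is at most $C$. Let $\bar\xi_k$ be the average selected token over $\mathcal N_k$, and put $\bar z_k=u^\top\bar\xi_k$. Let $\bar z$ be the average of $z_i$ over $\mathcal N$.

**Step 2: a lower bound on $\beta$.** Cauchy–Schwarz gives
$$e_1^\top Qe_1\ge\frac mD\bar z^2,\qquad e_y^\top Qe_y\ge\frac m{D\|w\|^2}\ge x-o(1).$$
By Lemma 6(b), $Q$ is bounded and $J(Q)\le I(t)+I(x)+o(1)$. In the basis $\bar e_1,\bar e_y$,
$$J(Q)=I(Q_{11})+I(Q_{yy})-\log\Big(1-\frac{Q_{1y}^2}{Q_{11}Q_{yy}}\Big).$$
It follows that $Q_{11}\le t+o(1)$, and hence $\bar z\le(1+o(1))\sqrt L$. It also follows that $Q=\mathsf Q(t,x)+o(1)$ once we show $\bar z\ge(1-o(1))\sqrt L$.

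Fix $\zeta\in(0,1)$ and suppose that $\beta\le a:=\zeta\sqrt L$. Apply Lemma 7(a) to single examples. Each has at least $c\Lambda(a)-Cn=e^{(L-a^2)/2-o(L)}$ tokens outside $H$ with score above $a$. Taking logarithms in (14) and averaging gives
$$\beta(\bar z-a)\ge(L-a^2)/2-o(L)>0.$$
Hence $\bar z\ge(\frac12(\zeta+\zeta^{-1})-o(1))\sqrt L$, a contradiction. Therefore $\beta\ge(1-o(1))\sqrt L$, and in particular $1/\beta=o(h)$.

**Step 3: the selected scores.** Let $g_i$ be the highest score among the noise tokens of example $i$ outside $H$. For $1\le j\le n$, define $a_j$ by $\Lambda(a_j)=C_0D\log L/j$. By Lemma 7(a), any $j$ examples contain more than $|H|$ tokens with score above $a_j$. So the $j$-th smallest of $(g_i)_{i\in\mathcal N_k}$ exceeds $a_j$. Moreover,
$$\frac1{|\mathcal N_k|}\sum_{j\le|\mathcal N_k|}\log\Lambda(a_j)\le\log\frac{eC_0D\log L}{|\mathcal N_k|}=(1+o(1))\log\alpha.$$
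By (4), the average of $g_i$ over $\mathcal N_k$ is at least $a_0-(1+o(1))h$. Keeping each term on the right of (14) in turn, we obtain
$$\bar z_k\ge a_0-(1+o(1))h,\qquad \bar z_k\ge\beta^{-1}\log B_k-o(h). \tag{15}$$
With Step 2, this proves the first part of (12). For the second, apply Lemma 6(a) with the fixed matrix $U$, and take a union bound over the $K^m$ selections. This gives $J(Q)\le mL/D+C\log D/D$, and $\log D/D=o(\delta)$.

**Step 4: passing to $P$ and $F$.** The weights $\pi_k=P(Q)(e_1)_k(Q^{-1}e_1)_k$ sum to one. By (12), both tend to $1/2$. We have
$$\pi_1\bar\xi_1+\pi_2\bar\xi_2=\frac{P(Q)}{\sqrt m}\,\Xi_\sigma^\top UQ^{-1}e_1,$$
and this vector has squared norm $DP(Q)/m$. Taking its inner product with $u$ gives
$$\sqrt{DP(Q)/m}\ge\pi_1\bar z_1+\pi_2\bar z_2. \tag{16}$$
The same computation with $e_y$ gives a convex combination of $-\bar\xi_1$ and $\bar\xi_2$ with squared norm $DF(Q)/m$. Its inner product with $w$ is at least $1$. Hence $\|w\|^2\ge m/(DF(Q))$.

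**Step 5: the dichotomy.** Suppose that $\log B_k\ge\beta(a_0-2h/3)$ for some $k$. By (15), the right side of (16) is then at least $a_0-(5/6+o(1))h$. This gives (13).

Otherwise, $B_1,B_2<e^{\beta(a_0-2h/3)}$. For fresh noise tokens $\xi_j$, put $N=\sum_je^{\beta u^\top\xi_j}w^\top\xi_j$. The prediction is the sign of $N+B_1$ on signal $\mu_1$, and the sign of $N-B_2$ on signal $\mu_2$. Thus
$$\mathrm{err}(v,p)=\tfrac12-\tfrac12\,\mathbb P(-B_1<N<B_2).$$

Let $w_\perp=w-(w^\top u)u$. Choose $k$ so that the label $y$ of $\mathcal N_k$ satisfies $y\,w^\top u\le0$. Since $\bar z_k>0$ and $Q$ is bounded,
$$1\le y\,w^\top\bar\xi_k\le\|w_\perp\|\,\|\bar\xi_k\|\le C\sqrt\alpha\,\|w_\perp\|.$$
The highest fresh score exceeds $a_0-0.01h$, except with probability at most $e^{-\Lambda(a_0-0.01h)}=o(1)$. Condition on such scores. Then $N$ is Gaussian with standard deviation at least $\|w_\perp\|e^{\beta(a_0-0.01h)}$. Therefore
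$$\mathbb P(-B_1<N<B_2)\le C\sqrt\alpha\,e^{-0.65\beta h}+o(1)\le\alpha^{-0.15+o(1)}+o(1)=o(1).\qquad∎$$

**Proposition 15.** *Let $t>1$ and $\eta/x\le\phi(1/2)$. W.h.p., every feasible pair with memorized set $\mathcal N$ and $\|v\|^2\le(1+c\delta)V_*$ has error $\frac12+o(1)$.*

*Proof.* By Lemma 13, such a pair meets the hypothesis of Lemma 14. It remains to exclude (13).

Let $\mathcal Q$ be the deterministic compact set of symmetric matrices satisfying (12) and (13), with the error sequences supplied by Lemma 14. If $\mathcal Q$ is empty, we are done. Otherwise, let $Q_1$ maximize $F$ on $\mathcal Q$. A pair for which (13) holds satisfies
$$\|v\|^2\ge\frac2{\rho^2}+\frac m{DF(Q_1)}. \tag{17}$$

We construct a better pair. Put $\varepsilon'=\eta/20$, $\varepsilon''=(1-1/t)\varepsilon'/2$, and
$$Q_2=Q_1+\delta\,\mathsf Q(-\varepsilon',\varepsilon'').$$
Since $Q_1\to\mathsf Q(t,x)$, differentiation gives
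$$P(Q_2)=P(Q_1)-(\varepsilon'+o(1))\delta,\qquad F(Q_2)=F(Q_1)+(\varepsilon''+o(1))\delta,$$
$$J(Q_2)=J(Q_1)-\big[(1-1/t)\varepsilon'-(1-1/x)\varepsilon''+o(1)\big]\delta\le mL/D-c\delta.$$
Also $x>t$, because $\eta/x\le\phi(1/2)<1/\tau$. So Lemma 8 applies to $Q_2$. Let $\mathcal E_\sigma$ be the conclusion of Lemma 9 for the vector $u_\sigma$, the span of the selected tokens, and all other training noise tokens. We obtain a selection for which $\mathcal E_\sigma$ occurs and $Q'_\sigma=Q_2+o(\delta)$.

By (11) and (13), the common score of the selected tokens has square at least
$$(a_0-0.85h)^2-(0.05+o(1))\log\alpha.$$
Put $a=a_0-0.95h$. Since $a^2=(a_0-0.85h)^2-(0.2+o(1))\log\alpha$, this common score exceeds $a$. Take $z$ from $\mathcal E_\sigma$, and consider the attention vector
$$u_\sigma+z+a(\mu_1+\mu_2)/\rho^2.$$
Its logits are above $a$ on the selected tokens, equal to $a$ on the signals, and below $a$ on all other tokens. Scaling it to infinity and using the head $v_\sigma$ gives
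$$V_*\le\frac2{\rho^2}+\frac m{D(F(Q_1)+c\delta)}.$$
The right side of (17) is therefore at least $V_*+c\delta/\alpha$. Since $V_*\le C/\alpha$, this contradicts the hypothesis if its constant is small enough. ∎

**Lemma 16.** *On $[1,\infty)$, the function $\chi(t)=2\eta\Psi(t/(2\eta))-x(t)$ has a unique zero $t_\star>1$. We have $\eta/x<\phi(1/2)$ for $t<t_\star$, and the reverse inequality for $t>t_\star$.*

*Proof.* The sign of $\chi$ is that of $\eta/x-\phi(1/2)$. We have $\chi(1)<0$ because $\phi(\eta)<\phi(1/2)$, and $\chi(t)\to\infty$ as $t\to\infty$. It suffices to show that $\chi'>0$ at every zero.

At a zero, the concave function $g(a)=a(1+\log(x/a))$ satisfies $g(2\eta)=x-t$ and $g(1)=x-1-\log t$. Since $x\ge\Psi(1)>3$,
$$t-1\ge g(1)-g(2\eta)\ge(1-2\eta)\log x>1-2\eta.$$
Thus $t(x-1)>x-2\eta$. Using $\Psi'=\Psi/(\Psi-1)$, we get $\chi'=\frac x{x-2\eta}-\frac x{t(x-1)}>0$. ∎

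**Proof of Theorem 4.** The case $t<1$ was proved in Section A.2. For $t\ge1$, Lemma 13 gives the second item and the upper bound on $V_*$. For the lower bound, (8) and Item 4 of Assumption 1 cover every case except $M=\mathcal N$ with $t>1$. In that case, either $\alpha\|w\|^2\ge\kappa$, or Lemma 14 gives $\alpha\|w\|^2\ge\eta/x-o(1)\ge\kappa-o(1)$. ∎

**Proof of Theorem 3.** Since $V_*<\infty$, the max-margin solutions interpolate. Consider a feasible pair with $\|v\|^2\le(1+c\delta)V_*$. By (5), this includes the rescaled max-margin solutions. By (8), Lemma 13 and Item 4 of Assumption 1, its memorized set is $\mathcal N$ or $M_\pm$.

If $t<t_\star$, then (8) and Lemmas 13 and 16 exclude $M_\pm$. Hence $b_1\ge1$ and $b_2\le-1$, and Proposition 15 gives the first item.

If $t>t_\star$, then Lemmas 13, 14 and 16 exclude $\mathcal N$. For $M_\pm$ we have $y^{(1)}=y^{(2)}$. Lemma 12 then gives the second item, and hence error $\frac12+o(1)$.

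If $t=t_\star$, Proposition 15 or Lemma 12 applies, according to the memorized set. Both give error $\frac12+o(1)$. ∎

### A.4 Supplement Lemmas

**Proof of Lemma 6.** (a) With $\Gamma_r$ the multivariate gamma function, the density of $Q$ is
$$c_D(\det Q)^{-(r+1)/2}e^{-DJ(Q)/2},\qquad c_D=\frac{(D/2e)^{rD/2}}{\Gamma_r(D/2)}\asymp D^{r(r+1)/4}. \tag{18}$$
The last estimate is Stirling's formula. Hence $\mathbb E\,e^{(D/2-2)J(Q)}=c_D/c_4\le CD^{3/2}$. Apply Markov's inequality.

(b) Fix a small $\varepsilon>0$. For $|H|=j$, the matrices $U$ have an $\varepsilon$-net of size at most $(C/\varepsilon)^{2j}$. The number of pairs of a list and a net point is at most
$$(nK)^j(C/\varepsilon)^{2j}=\exp\big(\tfrac D2(\tau j/n+o(1))\big).$$
By (a), w.h.p. all these pairs satisfy $J(U^\top G_HU)\le\tau j/n+\varepsilon$, for all $j\le C_1n$. The eigenvalues of these compressions thus lie in a fixed interval $[c,C]$. The case $r=1$ and the usual net bound give $\|G_H\|\le C$. Passing from the net to an arbitrary $U$ therefore changes $J$ by $O(\varepsilon)$. Let $\varepsilon\to0$ slowly.

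(c) A list $H$ of $\lceil Cn\rceil$ such tokens would have $\|G_H\|\ge(1+\varepsilon)^2\tau C-o(1)$. For large $C$ this contradicts (b), since $\Psi(z)/z\to1$. For the list $H$ of all such tokens, the sum is at most $\sqrt{|H|D\|G_H\|}\le Cn\sqrt L$. ∎

**Proof of Lemma 7.** (a) Take a $1/(2L)$-net of the unit sphere, of size at most $(6L)^D$, and let $u'$ be a net point nearest to $u$. Let $a'$ be a multiple of $1/\sqrt L$ in $[a+1/\sqrt L,\,a+2/\sqrt L]$. The number of tokens of $S$ with $u'^\top\xi>a'$ is binomial. By (4), its mean is
$$|S|\Lambda(a')\ge c|S|\Lambda(a)\ge cC_0D\log L.$$
For large $C_0$, a Chernoff bound shows that w.h.p. it is at least half its mean for all such triples $(u',S,a')$. By Lemma 6(c), $|(u-u')^\top\xi|\le1/\sqrt L$ for all but $Cn=o(D)$ tokens. This proves (a).

(b) If $\tau>0$, apply (a) with $a=(1-\varepsilon)\sqrt L$ for arbitrary fixed $\varepsilon>0$. If $\tau=0$, then $\sqrt L=o(\sqrt\alpha)$. The highest score in a group is at least minus the norm of its average noise token. W.h.p. this norm is $O(\sqrt{\alpha/K})=o(\sqrt\alpha)$. ∎

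**Proof of Lemma 8.** Put $A=Q-\mathrm{Id}$. Let $\nu$ be the law of an $m\times D$ matrix $\Xi$ with independent $N(0,\mathrm{Id}+UAU^\top)$ columns, and write $G=\Xi\Xi^\top/D$. For $S\subseteq M$, let $\ell_S$ be the log-likelihood ratio of the rows in $S$, under $\nu$ relative to the standard Gaussian law.

Let $U_S$ be $U$ with the rows outside $S$ set to zero. Then $U_S^\top U_S=\Theta=\operatorname{diag}(q_1,\dots,q_r)$, where $q_k$ is the fraction of part $k$ that lies in $S$. Put $q=|S|/m$. The Woodbury identity gives
$$\ell_S=\tfrac D2\big[\operatorname{tr}(Y_SG)-\log\det(\mathrm{Id}+A\Theta)\big],\qquad Y_S=U_S(A^{-1}+\Theta)^{-1}U_S^\top.$$
Consequently $\mathbb E_\nu(\ell_S-q\ell_M)=\frac D2\psi(q_1,\dots,q_r)$, where
$$\psi=\operatorname{tr}(A\Theta)-\log\det(\mathrm{Id}+A\Theta)-qJ(Q).$$

**Step 1: proper subsets have slack.** The Hessian of $\psi$ is the entrywise square of $(A^{-1}+\Theta)^{-1}$. It is uniformly positive definite on $[0,1]^r$. The function $\psi$ vanishes at the all-zeros and all-ones corners. If $r=2$, its values at the other two corners tend to
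$$\tfrac12\log\big(1-(Q_\infty)_{12}^2/(Q_\infty)_{11}^2\big)<0.$$
Apply strong convexity to a random corner with independent Bernoulli$(q_k)$ coordinates. This gives
$$\psi\le-c\sum_{k,l}q_k(1-q_l)\le-c\,q(1-q).$$

We have $\|U_S\|_F^2\le Cq$ and $\|U-U_S\|_F^2+\|\mathrm{Id}-\Theta\|\le C(1-q)$. Treating $q\le1/2$ and $q\ge1/2$ separately gives $\|Y_S-qY_M\|_F\le C\sqrt{q(1-q)}$. So the centered version of $\ell_S-q\ell_M$ is a sum of $D$ independent variables, each with subexponential norm at most $C\sqrt{q(1-q)}$. By Bernstein's inequality,
$$\ell_S\le q\ell_M-cDq(1-q) \tag{19}$$
fails with $\nu$-probability at most $e^{-c'Dq(1-q)}$. Since $\alpha\gg\log n$, every fixed $c>0$ satisfies
$$\sum_{\emptyset\ne S\subsetneq M}e^{-cDq(1-q)}\le2\sum_{j\ge1}(me^{-c\alpha/2})^j=o(D^{-3}). \tag{20}$$

**Step 2: fixing the Gram matrix.** Let $Q'=(U^\top G^{-1}U)^{-1}$. We use the partitioned Wishart theorem [Mui82, Theorem 3.2.10]. Under $\nu$, it states that $DQ'$ and $D(U^\top GU-Q')$ are independent Wishart matrices with scale $Q$. Their degrees of freedom are $D-m+r$ and $m-r$.

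By the density formula (18), after a linear change of variables, $Q'$ is within $1/D$ of its mean with probability at least $cD^{-3}$. By Markov's inequality, $\operatorname{tr}(U^\top GU-Q')\le C/\alpha$ with probability at least $1/2$.

Let $\mathcal A$ be the event that both of these hold, together with (19) for all nonempty $S\subsetneq M$. By (20), $\nu(\mathcal A)\ge cD^{-3}$. On $\mathcal A$, both $Q'$ and $U^\top GU$ are within $C/\alpha$ of $Q$. Since $n=o(D\delta)$, on $\mathcal A$ we have
$$\ell_M\le\tfrac D2J(Q)+Cn\le m\log K-cD\delta,\qquad \ell_S\le|S|\log K-cDq(1-q). \tag{21}$$

**Step 3: the second moment.** Under the true law of the tokens, let
$$Z_\sigma=e^{\ell_M(\Xi_\sigma)}\mathbf 1\{\Xi_\sigma\in\mathcal A\},\qquad Z=K^{-m}\sum_\sigma Z_\sigma.$$
Then $\mathbb EZ=\nu(\mathcal A)$. Disjoint selections are independent. Also $\mathbb E[Z_\sigma\mid\text{rows in }S]=e^{\ell_S}\nu(\mathcal A\mid\text{rows in }S)$. So if $\sigma$ and $\sigma'$ agree exactly on $S\ne\emptyset$,
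$$\mathbb E\,Z_\sigma Z_{\sigma'}=\mathbb E\big[\mathbb E[Z_\sigma\mid\text{rows in }S]^2\big]\le\nu(\mathcal A)\sup_{\mathcal A}e^{\ell_S}.$$
The fraction of such pairs is at most $K^{-|S|}$. By (20) and (21),
$$\operatorname{Var}Z\le\nu(\mathcal A)\big(e^{-cD\delta}+o(D^{-3})\big)=o(\nu(\mathcal A)^2).$$
Thus $Z\ge\nu(\mathcal A)/2$ w.h.p. The contribution to $Z$ from selections for which $\mathcal E_\sigma$ fails has expectation $o(\nu(\mathcal A))$. By Markov's inequality, w.h.p. some selection satisfies both $\Xi_\sigma\in\mathcal A$ and $\mathcal E_\sigma$. ∎

**Proof of Lemma 9.** We use Gordon's escape theorem ([Gor88]; see [CRPW12, Corollary 3.3]). Let $\mathcal K$ be a closed subset of the unit sphere of $\mathbb R^N$. Let $\omega=\mathbb E\sup_{\lambda\in\mathcal K}\lambda^\top g'$, where $g'$ is standard Gaussian. If $\omega<\sqrt{k-1}$, then the kernel of a $k\times N$ standard Gaussian matrix meets $\mathcal K$ with probability at most $e^{-(\sqrt{k-1}-\omega)^2/2}$.

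Put $a=a_0-0.95h$. Let $g$ be the vector of scores $u^\top\xi$. Let the columns of $Z$ be the components of the vectors $\xi$ in $E^\perp$. Then $Z$ is a standard Gaussian matrix with $k\ge D-n$ rows, and it is independent of $g$.

Suppose that $g+Z^\top z<a\mathbf 1$ has no solution $z$. By the separating hyperplane theorem, $\ker Z$ then meets
$$\mathcal K=\{\lambda\ge0:\ \|\lambda\|=1,\ \lambda^\top(g-a\mathbf 1)\ge0\}.$$
Every $\lambda\in\mathcal K$ satisfies $\lambda^\top g'\le\|(g'+\sqrt L(g-a\mathbf 1))_+\|$. Put $a'=a\sqrt{L/(L+1)}\ge a-1/\sqrt L$. Using $\mathbb E(g_1-a')_+^2\le2\,\mathbb P(g_1>a')/a'^2$ and (4),
$$\mathbb E\|(g'+\sqrt L(g-a\mathbf 1))_+\|^2\le nK(L+1)\,\mathbb E(g_1-a')_+^2\le Cn\Lambda(a)=n\alpha^{0.95+o(1)}=o(D).$$
So with probability $1-o(1)$ over $g$, the set $\mathcal K$ is empty or has $\omega=o(\sqrt D)$. Gordon's theorem, applied conditionally on $g$, completes the proof. ∎
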